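\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Covariance Theorem\\ for Debiased Layer-wise Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer-wise sampling speeds up the training of graph convolutional networks by
replacing a sum over all neighbors with a weighted sum over a few.
For neighbors drawn without replacement, \citet{chen2023} construct unbiased
coefficients and prove recursions and bounds for their variances and covariances.
This paper gives a short proof of that theorem in full.
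We apply the law of total covariance once, directly to the coefficients, and read
every assertion from the resulting identity.
The proof needs only that each update is conditionally unbiased, an observation
going back to \citet{raj1956}, and that one draw cannot select two indices.
The same step shows that the averaging weights used in practice, which the bounds
in the theorem do not cover, never give a larger mean squared error than sampling
with replacement.
\end{abstract}

\section{Introduction}

Each layer of a graph convolutional network \citep{kipf2017} aggregates the
embeddings of neighboring nodes, which is expensive on a large graph.
Layer-wise methods such as FastGCN \citep{chen2018} and LADIES \citep{zou2019}
estimate the aggregate by importance sampling.
\citet{chen2023} observe that the usual importance weights give a biased estimate
when the nodes are drawn without replacement, and they correct the coefficients
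by an update after each draw.
Their main theorem describes the covariance matrix of the corrected coefficients.
It gives exact recursions for the entries, shows that distinct coefficients have
non-positive covariance, and bounds the entries at rate $1/k$ after $k$ draws.

The original proof expands raw second moments.
This produces joint inclusion probabilities and several mixed moments, none of
which survives in the result.
We instead split each coefficient into its conditional mean and a centered
remainder, so that these terms never arise.
The two recursions become the diagonal and off-diagonal entries of one identity,
and the two bounds come from one telescoping sum.
The theorem is stated in Section~\ref{sec:theorem}, and its whole proof is
Appendix~\ref{app:main}.
Section~\ref{sec:weights} adds two consequences for the choice of averaging
weights, on which that proof does not depend.

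\subsection{Background and Related Work}

\noindent\textbf{Ordered estimators in survey sampling.}
The closest earlier idea is due to \citet{raj1956}.
At each draw, his estimator adds up the items already seen and estimates the rest
by importance sampling from the new item.
The successive estimates are unbiased given the past, hence uncorrelated, and the
variance of their average is computed term by term.
\citet{murthy1957} improves such estimators by averaging over the order of the
sample.
The conditional unbiasedness in our proof is Raj's, and computing a variance by
conditioning is standard.
Our contribution is the direct route from these ideas to the theorem, which we
compare with the other routes in Section~\ref{sec:compare}.

\medskip
\noindent\textbf{Debiasing in machine learning.}
\citet{kool2020} identify Raj's estimates with the stochastic sum-and-sample
estimators used for gradients.
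In active learning, \citet[Theorems~1 and~3]{farquhar2021} study two averages of
these estimates, PURE and LURE, and express their variances through expected
conditional variances.
Up to normalization, these averages correspond to the two weight sequences
considered by \citet{chen2023}; see Section~\ref{sec:alg}.

\section{Notations and Preliminaries}

This section recalls the sampling scheme and the coefficients.
We write $[n]=\{1,\dots,n\}$ and fix probabilities $p_1,\dots,p_n>0$ with sum $1$.

\subsection{Weighted Random Sampling}

Weighted random sampling \citep{efraimidis2006} draws distinct indices
$I_1,I_2,\dots$ from $[n]$.
Let $S_k=\{I_1,\dots,I_k\}$, with $S_0=\emptyset$, let $\F_k$ be the
$\sigma$-algebra generated by $I_1,\dots,I_k$, and let
$R_k=1-\sum_{j\in S_k}p_j$ be the remaining mass.
The sampling rule is
\begin{equation}\label{eq:wrs}
\Prob(I_{k+1}=i\mid\F_k)=\one_{\{i\notin S_k\}}\,\frac{p_i}{R_k},
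\qquad 0\le k<n.
\end{equation}
We run all $n$ draws, so that every sample size $s\le n$ is covered at once.
The theorem involves the quantities
\[
\bar q_i^{(k)}=\Prob(i\notin S_k),\qquad
\bar q_{i,j}^{(k)}=\Prob(i\notin S_k,\ j\notin S_k),
\]
\[
r_i^{(k)}=\sum_{S\not\ni i}\Prob(S_k=S)\Big(1-\sum_{j\in S}p_j\Big)
=\E\big[\one_{\{i\notin S_k\}}R_k\big].
\]

\subsection{Debiased Coefficients}\label{sec:alg}

Given fixed matrices $X_1,\dots,X_n$ of the same size, the sum $T=\sum_iX_i$ is
estimated after $k$ draws by $Y_k=\sum_i\beta_i^{(k)}X_i$.
For deterministic averaging weights $\alpha_1,\dots,\alpha_n$, the coefficients of
\citet[Algorithm~1]{chen2023} start from $\beta_i^{(0)}=0$ and follow
\begin{equation}\label{eq:update}
\beta_i^{(k+1)}=
\begin{cases}
(1-\alpha_{k+1})\beta_i^{(k)}+\alpha_{k+1}, & i\in S_k,\\
\alpha_{k+1}R_k/p_i, & i=I_{k+1},\\
0, & i\notin S_{k+1}.
\end{cases}
\end{equation}
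Two sequences of weights are of interest.
The choice $\alpha_k=1/k$ gives the plain average of Raj's estimates, as in PURE.
The choice implemented by \citet{chen2023} is
\begin{equation}\label{eq:practical}
\alpha_{k+1}=\frac{n}{(n-k)(k+1)},
\end{equation}
which gives the average used in LURE.\footnote{For $t\le k<n$ we have
$1-\alpha_t=a_{t-1}/a_t$, where $a_t=t/(n-t)$. The $t$-th estimate therefore
enters $Y_k$ with weight $(a_t-a_{t-1})/a_k=n(n-k)/[k(n-t)(n-t+1)]$, which is the
weight chosen by \citet{farquhar2021}.}

\section{Analysis of Variance}

The variance of $Y_k$ is determined, for all $X_1,\dots,X_n$, by the covariance
matrix of the coefficients.
We state the theorem on this matrix, compare the ways of proving it, and then
turn to the weights.

\subsection{Covariance of the Coefficients}\label{sec:theorem}

\begin{theorem}[\citealp{chen2023}]\label{thm:main}
For any deterministic weights, any $0\le k<n$, and any indices $i\ne j$,
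\begin{align}
\Var\big(\beta_i^{(k+1)}\big)
&=(1-\alpha_{k+1})^2\Var\big(\beta_i^{(k)}\big)
+\alpha_{k+1}^2\Big(\frac{r_i^{(k)}}{p_i}-\bar q_i^{(k)}\Big)\ \ge 0,
\label{eq:var}\\
\Cov\big(\beta_i^{(k+1)},\beta_j^{(k+1)}\big)
&=(1-\alpha_{k+1})^2\Cov\big(\beta_i^{(k)},\beta_j^{(k)}\big)
-\alpha_{k+1}^2\,\bar q_{i,j}^{(k)}\ \le 0.
\label{eq:cov}
\end{align}
For the sequence $\alpha_k=1/k$, which does not depend on the $p_i$, we have for
all $k\in[n]$
\begin{equation}\label{eq:bounds}
\Var\big(\beta_i^{(k)}\big)\le\frac1k\Big(\frac1{p_i}-1\Big),
\qquad
\big|\Cov\big(\beta_i^{(k)},\beta_j^{(k)}\big)\big|\le\frac1k .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\medskip
\noindent\textbf{Remark.}
The statement printed in \citet{chen2023} omits the factor $\alpha_{k+1}^2$ on
$r_i^{(k)}/p_i$.
This is a misprint, and their own proof arrives at Equation~\eqref{eq:var}.
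For example, with $n=2$, $p_1=p_2=1/2$ and $\alpha_k=1/k$, the coefficient
$\beta_1^{(2)}$ is uniform on $\{1/2,3/2\}$.
Its variance is $1/4$, in agreement with Equation~\eqref{eq:var}, whereas the
printed formula gives $5/8$.
We have also made explicit the condition $i\ne j$, which is implicit there.

\subsection{Comparison with Existing Arguments}\label{sec:compare}

\noindent\textbf{Expansion of moments.}
The proof of \citet{chen2023} first establishes $\E\beta_i^{(k)}=1$.
It then splits each coefficient according to whether its index was drawn earlier
or is drawn now, and expands squares and products separately.
The two parts are correlated, so the expansion has to track terms such as
$\E[\one_{\{j\in S_k\}}\beta_i^{(k)}]$,
$\E[\one_{\{j\notin S_k\}}\beta_i^{(k)}]$ and $\Prob(i,j\in S_k)$ until they
recombine.
The bounds then follow by induction.

\medskip
\noindent\textbf{Uncorrelated estimates.}
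The theorem can also be extracted from Raj's analysis.
One unrolls $Y_k$ into a weighted sum of $k$ estimates, shows that any two of them
are uncorrelated, and computes the variance of each as a quadratic form in scalar
$X_i$.
Polarizing this form gives the covariances of the coefficients, and comparing
consecutive values of $k$ recovers the recursions.

\medskip
\noindent\textbf{The present proof.}
We keep the conditional unbiasedness behind the second argument, but use it at a
single draw and on the coefficients themselves.
The recursions are then exactly the law of total covariance.
There is no unrolling, no comparison of different draws, and no polarization.
Neither the $X_i$ nor the means $\E\beta_i^{(k)}$ enter the proof.

\subsection{Effects of the Averaging Weights}\label{sec:weights}

The bounds~\eqref{eq:bounds} concern $\alpha_k=1/k$, which \citet{chen2023}
describe as a choice made for ease of proof.
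The next proposition determines which of them carries over to the implemented
weights~\eqref{eq:practical}.
Let $\sigma^2=\sum_ip_i\|X_i/p_i-T\|_F^2$, so that importance sampling with $k$
independent draws has mean squared error $\sigma^2/k$.

\begin{proposition}\label{prop:weights}
\textup{(a)} With the weights~\eqref{eq:practical},
$\E\|Y_k-T\|_F^2\le\sigma^2/k$ for all $k\in[n]$.
In particular, the variance bound in~\eqref{eq:bounds} holds for these weights.

\textup{(b)} Let $2\le s<n$, and fix weights with $\alpha_1=1$.
If the covariance bound in~\eqref{eq:bounds} holds for all $k\in[s]$ and all
positive probability vectors $p$, then $\alpha_k=1/k$ for all $k\in[s]$.
\end{proposition}

The proof is given in Appendix~\ref{app:weights}.
The analogue of part~(a) for $\alpha_k=1/k$ is a classical property of Raj's
estimator.
\citet[Theorem~4]{farquhar2021} bound the variance of LURE by that of PURE under
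an assumption on the sampling distribution.
Part~(a) uses the weaker benchmark of sampling with replacement, but holds for
every $p$.

\section{Conclusion and Discussion}

We have derived the recursions, the signs and the bounds for the debiased
coefficients from one conditioning step.
The argument also explains the sign of the covariance: two indices that are both
still available compete for the next draw, and $\bar q_{i,j}^{(k)}$ is the
probability that they are.
The step does not use the particular form of the sampling rule.
It gives the same recursion~\eqref{eq:cov} for any adaptive scheme that assigns
positive probability to every remaining index, once $R_k/p_i$ in
Equation~\eqref{eq:update} is replaced by the reciprocal of that probability.

\appendix

\section{Theoretical Analysis of the Debiased Coefficients}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
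Write $C_{ij}^{(k)}=\Cov(\beta_i^{(k)},\beta_j^{(k)})$, allowing $i=j$.
Fix $0\le k<n$, and put
\[
\alpha=\alpha_{k+1},\qquad
u_i=\one_{\{i\notin S_k\}},\qquad
z_i=\one_{\{I_{k+1}=i\}}\,R_k/p_i .
\]
The definitions~\eqref{eq:update} and~\eqref{eq:wrs} then read
\begin{equation}\label{eq:split}
\beta_i^{(k+1)}=(1-\alpha)\beta_i^{(k)}+\alpha+\alpha(z_i-u_i),
\qquad \E[z_i\mid\F_k]=u_i .
\end{equation}
Given $\F_k$, the new coefficients thus have means
$(1-\alpha)\beta_i^{(k)}+\alpha$ and covariances
$\alpha^2(\E[z_iz_j\mid\F_k]-u_iu_j)$.
By the law of total covariance,
\begin{equation}\label{eq:key}
C_{ij}^{(k+1)}=(1-\alpha)^2C_{ij}^{(k)}+\alpha^2D_{ij}^{(k)},
\qquad D_{ij}^{(k)}:=\E[z_iz_j-u_iu_j].
\end{equation}
A draw selects only one index, so $z_iz_j=0$ for $i\ne j$, while
$z_i^2=z_iR_k/p_i$ has conditional mean $u_iR_k/p_i$.
Since $R_k\le1$,
\[
D_{ij}^{(k)}=-\bar q_{i,j}^{(k)}\in[-1,0]\quad(i\ne j),
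\qquad
D_{ii}^{(k)}=\frac{r_i^{(k)}}{p_i}-\bar q_i^{(k)}
=\E\Big[u_i\Big(\frac{R_k}{p_i}-1\Big)\Big]\le\frac1{p_i}-1 .
\]
This gives both recursions.
The signs follow because variances are non-negative and, for $i\ne j$,
Equation~\eqref{eq:key} starts from $C_{ij}^{(0)}=0$ and preserves non-positivity.
For $\alpha=1/(k+1)$, Equation~\eqref{eq:key} becomes
\[
(k+1)^2C_{ij}^{(k+1)}=k^2C_{ij}^{(k)}+D_{ij}^{(k)} .
\]
Hence $C_{ij}^{(k)}=k^{-2}\sum_{t=0}^{k-1}D_{ij}^{(t)}$ for $k\in[n]$, and the
bounds on the $k$ summands give~\eqref{eq:bounds}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

\begin{proof}
(a) By summing over matrix entries, we may assume that the $X_i$ are scalars.
Put $f_i=X_i/p_i$, and keep the notation of Appendix~\ref{app:main}.
Equation~\eqref{eq:split} and $\alpha_1=1$ give $\E Y_k=T$ for $k\ge1$.
Since $\sum_iz_iX_i=R_kf_{I_{k+1}}$, the conditioning step gives
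\[
\Var(Y_{k+1})=(1-\alpha)^2\Var(Y_k)
+\alpha^2\,\E\big[R_k^2\Var(f_{I_{k+1}}\mid\F_k)\big].
\]
A variance is at most the mean squared distance to any constant, so
\[
R_k^2\Var(f_{I_{k+1}}\mid\F_k)\le R_k\sum_{i\notin S_k}p_i(f_i-T)^2
\le R_k\sigma^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\E[R_{k+1}\mid\F_k]=R_k-\frac1{R_k}\sum_{i\notin S_k}p_i^2
\le R_k\Big(1-\frac1{n-k}\Big),
\]
and therefore $\E R_k\le(n-k)/n$.
The weights~\eqref{eq:practical} satisfy $\alpha(n-k)/n=1/(k+1)$, which leaves
\[
\Var(Y_{k+1})\le(1-\alpha)^2\Var(Y_k)+\frac{\alpha\,\sigma^2}{k+1}.
\]
For $k=0$ this is the claim.
For $1\le k<n$ we have $0\le1-\alpha\le k/(k+1)$, because
$n\le(n-k)(k+1)\le n(k+1)$.
If $\Var(Y_k)\le\sigma^2/k$, the first term on the right is thus at most
$(1-\alpha)\sigma^2/(k+1)$, and the claim follows by induction.
Taking $X_i=1$ and $X_j=0$ for $j\ne i$ gives $Y_k=\beta_i^{(k)}$ and
$\sigma^2=1/p_i-1$, which is the variance bound.

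(b) Let $p_1=p_2=\varepsilon$, spread the remaining mass equally over the other
$n-2$ indices, and let $\varepsilon\to0$.
At each of the first $n-2$ draws one of these other indices is available, so the
conditional probability of drawing $1$ or $2$ is $O(\varepsilon)$.
Hence $\bar q_{1,2}^{(k)}\to1$ for $k\le n-2$.
By Equation~\eqref{eq:cov}, the limits $c_k=\lim|C_{12}^{(k)}|$ exist for
$k\le s$, with $c_1=1$ and
$c_{k+1}=(1-\alpha_{k+1})^2c_k+\alpha_{k+1}^2$ for $k<s$.
If $c_k=1/k$, completing the square gives
\[
c_{k+1}=\frac1{k+1}+\frac{k+1}{k}\Big(\alpha_{k+1}-\frac1{k+1}\Big)^2 .
\]
The assumed bound $c_{k+1}\le1/(k+1)$ then forces
$\alpha_{k+1}=c_{k+1}=1/(k+1)$, and induction completes the proof.
\end{proof}

\end{document}
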